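# ERROR BOUNDS FOR SPECTRAL CLUSTERING OF SPHERICAL GAUSSIAN MIXTURES: A DISPROOF AND A SHORT CORRECTED PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Liu [1] bounds the error of unnormalized spectral clustering on a separated spherical Gaussian mixture, for every sample size. This theorem cannot be proved at full strength, because it is false. We show that for every mixture satisfying its hypotheses, the error converges to that of putting all samples in one cluster. We then give a short, self-contained proof of two corrected statements, each with the original separability assumption, error bound and success probability. The first keeps the algorithm and limits the sample size to a range that is exponential in the inverse noise level. The second allows every sample size and drops the degree matrix from the algorithm.

***Index Terms***— Spectral clustering, Gaussian mixture models, Misclassification error, Eigenvector localization

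## 1. INTRODUCTION

Spectral clustering partitions samples $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^F$ into $K$ groups, where $2\le K<N$, in two stages. It first maps them to the columns $\hat{\mathbf v}_n$ of a matrix $\hat{\mathbf V}\in\mathbb R^{K\times N}$, whose rows are orthonormal eigenvectors of a matrix built from the data. It then minimizes the *distortion*

$$\mathcal D(\hat{\mathbf V},\mathscr C):=\sum_{k}\sum_{n\in\mathscr C_k}\|\hat{\mathbf v}_n-\hat{\mathbf c}_k\|_2^2$$

over all *$K$-clusterings*, that is, partitions $\mathscr C$ of $\{1,\dots,N\}$ into $K$ nonempty sets. Here $\hat{\mathbf c}_k$ is the mean of the columns indexed by $\mathscr C_k$. We write $\mathscr C^{\rm opt}$ for any minimizer.

In a *spherical Gaussian mixture model* (GMM), each sample independently receives a label $z_n$, equal to $k$ with probability $w_k>0$. Given $z_n=k$, it is drawn from $\mathcal N(\mathbf u_k,\sigma_k^2\mathbf I)$, where $\sigma_k>0$. The *correct target clustering* has classes $\mathscr C_k=\{n:z_n=k\}$. The question studied in [1] is how far $\mathscr C^{\rm opt}$ can be from this clustering.

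### 1.1. Main Contributions

We prove the bound of [1, Theorem 2] under one additional condition, an explicit upper limit on $N$ (Theorem 2). Some such condition is necessary: for every admissible GMM, the probability that the bound holds tends to zero as $N\to\infty$ (Theorem 3). If the similarity matrix is used in place of the Laplacian, the same argument gives the bound for all $N$ (Theorem 7).

The proof needs no spectral norm estimate and no computation of the reference spectrum. The perturbation and rounding steps, which [1] imports from the literature, are each proved here in a few lines.

### 1.2. Notations

Let $[N]=\{1,\dots,N\}$. For a symmetric matrix, $\lambda_j$ denotes the $j$-th **smallest** eigenvalue. For a clustering $\mathscr C$, let $n_k=|\mathscr C_k|$, let $\mathcal U\subset\mathbb R^N$ be the space of vectors that are constant on each class, and let $\mathbf P$ be the orthogonal projection onto $\mathcal U$. The smallest and largest mixing weights are $w_{\min}$ and $w_{\max}$.

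We use two standard tail bounds [2, Theorems 2.8 and 5.6].

- *Hoeffding's inequality.* An average of $N$ independent $[0,1]$-valued variables deviates from its mean by $t$ or more, in a given direction, with probability at most $e^{-2Nt^2}$.
- *Gaussian concentration.* For an $\ell$-Lipschitz function of a standard Gaussian vector, the corresponding probability is at most $e^{-t^2/(2\ell^2)}$.

## 2. RELATED WORK

### 2.1. Spectral Clustering

Fix $\phi>0$. The similarity matrix $\mathbf A$ has entries $a_{nm}=\exp(-\phi\|\mathbf v_n-\mathbf v_m\|_2^2)$. Its row sums, the *degrees*, form the diagonal matrix $\mathbf D$. The Laplacian $\mathbf L=\mathbf D-\mathbf A$ satisfies

$$\mathbf x^T\mathbf L\mathbf x=\sum_{n<m}a_{nm}(x_n-x_m)^2.\tag{1}$$

Unless stated otherwise, the rows of $\hat{\mathbf V}$ are orthonormal eigenvectors for $\lambda_1(\mathbf L),\dots,\lambda_K(\mathbf L)$.

From [1] we keep the plan of comparing $\mathbf L$ with its expectation given the labels, and of passing through the distortion. Von Luxburg, Belkin and Bousquet [3] showed that unnormalized spectral clustering can fail when the relevant eigenvalues meet the range of the degrees. Theirs is the mechanism behind Theorem 3. They assume a compact data space and a kernel bounded away from zero, so we give a direct argument.

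Guarantees for mixtures are also known for the normalized Laplacian [4] and for the similarity matrix [5, 6]. Entrywise concentration of kernel matrices is used in [5], and Lipschitz concentration in [6]. We know of no other proof, and no earlier correction, of the theorem in [1].

### 2.2. Distortion and the ME Distance

**Definition 1** *The misclassification error (ME) distance is $\mathrm d_{\rm ME}(\mathscr C,\mathscr C')=1-\frac1N\max_\pi\sum_l|\mathscr C_{\pi(l)}\cap\mathscr C'_l|$, where $\pi$ ranges over the permutations of $[K]$.*

Let $\hat{\mathbf V}$ be any $K\times N$ matrix with orthonormal rows, and put $\mathbf Q=\hat{\mathbf V}^T\hat{\mathbf V}$. For a $K$-clustering, both $\mathbf P$ and $\mathbf Q$ are orthogonal projections of rank $K$, so

$$\mathcal D(\hat{\mathbf V},\mathscr C)=\|\hat{\mathbf V}(\mathbf I-\mathbf P)\|_{\rm F}^2=K-\operatorname{tr}(\mathbf{PQ})=\|(\mathbf I-\mathbf Q)\mathbf P\|_{\rm F}^2=\tfrac12\|\mathbf P-\mathbf Q\|_{\rm F}^2.\tag{2}$$

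The next lemma combines a triangle inequality of Bach and Jordan [7] with a comparison of distances due to Meilă [8]. We prove the latter, in the form we need, by counting.

**Lemma 1** *If $\delta:=\mathcal D(\hat{\mathbf V},\mathscr C)<1/8$, then $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le4\delta\max_k n_k/N$.*

**Proof** Let $\mathbf P'$ be the projection associated with $\mathscr C^{\rm opt}$. By (2) and optimality, $\mathbf P$ and $\mathbf P'$ are both within Frobenius distance $\sqrt{2\delta}$ of $\mathbf Q$. Hence $\eta:=\frac12\|\mathbf P-\mathbf P'\|_{\rm F}^2\le4\delta<\frac12$. With $n_{kl}=|\mathscr C_k\cap\mathscr C_l^{\rm opt}|$ and $n_l'=|\mathscr C_l^{\rm opt}|$,

$$\eta=K-\operatorname{tr}(\mathbf{PP}')=\sum_{k,l}\frac{n_{kl}}{n_k}\Big(1-\frac{n_{kl}}{n'_l}\Big).$$

For each $l$, let $\pi(l)$ be an index $k$ that maximizes $n_{kl}$. If some $k$ were not a value of $\pi$, then $n_{kl}\le n'_l/2$ for all $l$, and the terms with this $k$ would sum to at least $\frac12$. So $\pi$ is a permutation, and

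$$\eta\max_kn_k\ge\sum_{k,l}n_{kl}\Big(1-\frac{n_{\pi(l)l}}{n'_l}\Big)=N-\sum_ln_{\pi(l)l}\ge N\,\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt}).\qquad\blacksquare$$

## 3. THE MAIN THEOREMS

From now on, $\mathscr C$ is the correct target clustering. Let $a$ be the similarity of two distinct samples with labels $i$ and $j$. A Gaussian integral gives

$$\mathbb E[a^q]=(1+bq)^{-F/2}\exp\Big(-\frac{q\phi\|\mathbf u_i-\mathbf u_j\|_2^2}{1+bq}\Big),\qquad b=2\phi(\sigma_i^2+\sigma_j^2),\quad q>-\frac1b.\tag{3}$$

As in [1], let $s_{ij}$ and $t_{ij}$ be the mean and variance of $a$, and put

$$T=\max_{i,j}t_{ij},\qquad S_o=\max_{i\ne j}s_{ij},\qquad c_k=\sum_jw_js_{kj},$$

$$\tau(\delta)=2\delta\Big(1-\frac{\delta}{K-1}\Big),\qquad\zeta(p)=\frac{p}{1+\sqrt{1-2p/(K-1)}}.$$

For $\xi\in(0,1)$ and $\epsilon>0$, abbreviate

$$\theta=\sqrt{T/\xi},\qquad\gamma=\min_kc_k-\epsilon,\qquad h=\gamma-\sqrt{2K}S_o,\qquad\Delta=\frac{4(K-1)\theta^2}{(h-2\theta)^2}.$$

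We call $\nu=\phi\max_k\sigma_k^2$ the *noise level*. The hypotheses of [1, Theorem 2], including those in its footnote, are

$$\epsilon\le w_{\min}/2,\qquad h>2\theta,\qquad\Delta<\zeta(w_{\min}-\epsilon).\tag{4}$$

That theorem claims that, for some $c>0$ depending on the weights and for every $N>K$,

$$\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le\tau(\Delta)(w_{\max}+\epsilon)\tag{5}$$

with probability at least $1-\xi-Ke\exp(-cN\epsilon^2)$. Our corrected statement is the following.

**Theorem 2** *Assume (4) and $N>K$.*

*(a) With probability at least $1-\frac89\xi-2Ke^{-2N\epsilon^2}$, either (5) holds or $\lambda_{K+1}(\mathbf L)<\frac34N\gamma$.*

*(b) The bound (5) holds with probability at least $1-\xi-2Ke^{-2N\epsilon^2}$, provided that*

$$N\le\frac{\sqrt\xi}{3}\exp\Big(\frac{\gamma^2}{96\nu}\Big).\tag{6}$$

Since $2<e$, part (b) gives the original claim, with $c=2$, throughout the range (6). The claim does not extend to all $N$.

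**Theorem 3** *Fix a spherical GMM and $\phi$ with $\nu<1/4$. Then, as $N\to\infty$,*

$$\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\to1-w_{\max}\quad\text{in probability}.$$

*Moreover, (4) implies $\nu<1/4$, and whenever (4) holds, the probability of (5) tends to $0$.*

**Remark 1** *Take $F=1$, $K=2$, equal weights, means $\pm2$, $\sigma_1=\sigma_2=0.01$, $\phi=1$, $\xi=0.01$ and $\epsilon=0.05$. Then $T<10^{-7}$, $S_o<2\cdot10^{-7}$ and $\gamma>0.4498$, so (4) holds. For $2000\le N\le4\cdot10^7$, Theorem 2 gives an error below $3\cdot10^{-4}$ with probability at least $0.98$. Nevertheless, the error tends to $1/2$ as $N\to\infty$.*

**Remark 2** *The argument in [1] breaks between its equations (12) and (13). There the expected maximum of the squared degree fluctuations is replaced by the maximum of their expectations. This ignores extreme samples, whose degrees are $o(N)$.*

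*The rounding bound, in the form quoted in [1, Lemma 1], is also slightly too strong. Let the rows of $\hat{\mathbf V}$ be $(1,1,1,1,1)/\sqrt5$ and $(-1,-1,0,1,1)/2$. There are two optimal clusterings, with distortion $1/6$ and at ME distance $1/5$. The quoted bound is $\frac35\tau(\frac16)=\frac16$.*

## 4. PROOFS OF THE MAIN THEOREMS

In Sections 4.1–4.3 we condition on the labels and assume that all classes are nonempty. Let $\bar{\mathbf A}$ have entries $\bar a_{nm}=s_{z_nz_m}$, including on the diagonal. Its Laplacian is

$$\bar{\mathbf L}=\mathrm{Diag}(Ng_{z_n})-\bar{\mathbf A},\qquad g_k:=\frac1N\sum_ms_{kz_m}.$$

Let $\mathbf R$ have zero diagonal and entries $r_{nm}=a_{nm}-\bar a_{nm}$ for $n\ne m$. Each $r_{nm}$ has mean zero and variance at most $T$.

### 4.1. Bounding the Perturbation on the Cluster Subspace

We need to control $\mathbf L-\bar{\mathbf L}$ only on $\mathcal U$, where no maximum over the samples arises.

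**Lemma 4** $\mathbb E\|(\mathbf L-\bar{\mathbf L})\mathbf P\|_{\rm F}^2\le(K-1)N^2T$.

**Proof** The $n$-th entry of $(\mathbf L-\bar{\mathbf L})\mathbf x$ is $\sum_mr_{nm}(x_n-x_m)$. Let $\mathbf x$ be the indicator of $\mathscr C_k$. Up to sign, this entry is then a sum of $N-n_k$ of the $r_{nm}$ if $n\in\mathscr C_k$, and of $n_k$ of them otherwise. By Cauchy–Schwarz, a sum of $j$ of them has second moment at most $j^2T$. The normalized indicators form an orthonormal basis of $\mathcal U$, so the expectation is at most

$$T\sum_k\frac{n_k(N-n_k)^2+(N-n_k)n_k^2}{n_k}=NT\sum_k(N-n_k)=(K-1)N^2T.\qquad\blacksquare$$

### 4.2. Spectral Properties of $\bar{\mathbf L}$ and $\mathbf L$

**Lemma 5** *(i) The matrix $\bar{\mathbf L}$ preserves $\mathcal U$, and $\mathbf y^T\bar{\mathbf L}\mathbf y\le NS_o$ for every unit vector $\mathbf y\in\mathcal U$.*

*(ii) If all $g_k\ge\gamma$ and all $r_{nm}\ge-\gamma/4$, then $\lambda_{K+1}(\mathbf L)\ge\frac34N\gamma$.*

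**Proof** We use (1), its analogue for $\bar{\mathbf L}$, and the inequality $\sum_{n<m}(x_n-x_m)^2\le N\|\mathbf x\|_2^2$.

(i) Invariance follows from the block structure. For $\mathbf y\in\mathcal U$, only pairs with different labels contribute to the quadratic form, and their weights are at most $S_o$.

(ii) Let $\mathbf x\perp\mathcal U$ be a unit vector. Then $\bar{\mathbf A}\mathbf x=\mathbf 0$, so $\mathbf x^T\mathbf L\mathbf x\ge\mathbf x^T\bar{\mathbf L}\mathbf x-\frac14N\gamma\ge\frac34N\gamma$. Since $\mathcal U^\perp$ has codimension $K$, the min–max principle gives the claim. ∎

### 4.3. Bounding the Distortion

The following is the residual form of the Davis–Kahan inequality [9], together with its standard proof.

**Lemma 6** *Let $\mathbf M$ and $\bar{\mathbf M}$ be symmetric, and let the rows of $\hat{\mathbf V}$ be orthonormal eigenvectors for the $K$ smallest eigenvalues of $\mathbf M$. Suppose that $\bar{\mathbf M}$ preserves $\mathcal U$ and that its eigenvalues there are at most $\alpha<\lambda_{K+1}(\mathbf M)$. Then*

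$$\mathcal D(\hat{\mathbf V},\mathscr C)\le\frac{\|(\mathbf M-\bar{\mathbf M})\mathbf P\|_{\rm F}^2}{(\lambda_{K+1}(\mathbf M)-\alpha)^2}.$$

**Proof** Choose an orthonormal basis of $\mathcal U$ with $\bar{\mathbf M}\mathbf y_j=\alpha_j\mathbf y_j$. Expanding $\mathbf y_j$ in eigenvectors of $\mathbf M$ gives

$$\|(\mathbf M-\bar{\mathbf M})\mathbf y_j\|_2=\|(\mathbf M-\alpha_j\mathbf I)\mathbf y_j\|_2\ge(\lambda_{K+1}(\mathbf M)-\alpha)\|(\mathbf I-\mathbf Q)\mathbf y_j\|_2.$$

Square, sum over $j$, and use (2). ∎

### 4.4. Proof of the Corrected Bound

We first record what is needed from (4). Put $\rho=2\theta/(h-2\theta)$. Since $\zeta(p)\le p$, we have $\rho^2=\Delta/(K-1)<\frac12$. In particular, $h>4\theta$. Also,

$$(1+\rho)^2(1-\rho^2)=1+\rho(2-2\rho^2-\rho^3)\ge1.$$

On $[0,(K-1)/2]$ the function $\tau$ is increasing, with inverse $\zeta$. Therefore

$$\frac{8(K-1)\theta^2}{h^2}\le\frac{8(K-1)\theta^2}{h^2}(1+\rho)^2(1-\rho^2)=\tau(\Delta)<w_{\min}\le\frac12.\tag{7}$$

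**Proof of Theorem 2** By Hoeffding's inequality, with probability at least $1-2Ke^{-2N\epsilon^2}$ the labels satisfy

$$g_k\ge c_k-\epsilon\quad\text{and}\quad n_k/N\le w_k+\epsilon\qquad\text{for all }k.\tag{8}$$

Condition on such labels. No class is empty, because $n_k=0$ would give $g_k\le S_o<\gamma$.

(a) By Lemma 4 and Markov's inequality, with probability at least $1-\frac89\xi$,

$$\|(\mathbf L-\bar{\mathbf L})\mathbf P\|_{\rm F}^2\le\tfrac98(K-1)N^2\theta^2.$$

Suppose also that $\lambda_{K+1}(\mathbf L)\ge\frac34N\gamma$. Then $\lambda_{K+1}(\mathbf L)-NS_o\ge\frac34Nh$, since $\sqrt{2K}\ge\frac43$. Lemmas 5(i) and 6, together with (7), give

$$4\mathcal D(\hat{\mathbf V},\mathscr C)\le\frac{8(K-1)\theta^2}{h^2}\le\tau(\Delta)<\frac12.$$

Now Lemma 1 and (8) yield (5).

(b) The function $\mathbf x\mapsto e^{-\phi\|\mathbf x\|_2^2}$ is $\sqrt{2\phi/e}$-Lipschitz. Hence each $a_{nm}$ is a $\sqrt{4\nu/e}$-Lipschitz function of a standard Gaussian vector, and

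$$\mathbb P(r_{nm}<-\gamma/4)\le\exp\Big(-\frac{e\gamma^2}{128\nu}\Big)\le\exp\Big(-\frac{\gamma^2}{48\nu}\Big).\tag{9}$$

By (6) and a union bound over pairs, the hypotheses of Lemma 5(ii) hold except with probability at most $\xi/9$. When they hold, the second alternative in (a) is excluded. ∎

### 4.5. Proof of Failure for Large Samples

**Proof of Theorem 3**

*Step 1: the first $K$ eigenvalues are small.* Let $\ell=\max_k\sigma_k\sqrt{\log N}$. By the Gaussian tail estimate, the first coordinate of a sample exceeds $\ell$ with probability $N^{-1/2+o(1)}$, and exceeds $\ell/2$ with probability $N^{-1/8+o(1)}$. So, with probability tending to one, at least $K$ samples exceed $\ell$ (by Chebyshev's inequality) and at most $N^{9/10}$ exceed $\ell/2$ (by Markov's inequality). Each sample exceeding $\ell$ then has degree at most

$$N^{9/10}+Ne^{-\phi\ell^2/4}\le2N^{1-\nu/4}.$$

By (1), $\mathbf x^T\mathbf L\mathbf x\le2\mathbf x^T\mathbf D\mathbf x$. The min–max principle, applied to vectors supported on $K$ such samples, gives

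$$\lambda_K(\mathbf L)\le4N^{1-\nu/4}.\tag{10}$$

*Step 2: the eigenvectors are localized.* Let $J=N^{-2}\sum_{n<m}a_{nm}^{-1}$. Since $4\nu<1$, formula (3) applies with $q=-1$ and shows that $\mathbb E[J]$ is bounded in $N$. Thus $J\le\log N$ with probability tending to one.

All $a_{nm}$ are positive, so the first row of $\hat{\mathbf V}$ is constant and every other row $\mathbf x$ sums to zero. For such a row, $Nx_n=\sum_m(x_n-x_m)$. By Cauchy–Schwarz and (1),

$$\|\mathbf x\|_1^2\le\Big(\frac2N\sum_{n<m}|x_n-x_m|\Big)^2\le4J\,\mathbf x^T\mathbf L\mathbf x\le4J\lambda_K(\mathbf L).\tag{11}$$

*Step 3: only one cluster is large.* Let $n_*$ be the size of the second largest cluster of $\mathscr C^{\rm opt}$. We merge the two largest clusters and then split one cluster.

A row $\mathbf x$ contributes $1-\sum_{\mathscr S}(\sum_{n\in\mathscr S}x_n)^2/|\mathscr S|$ to the distortion, where $\mathscr S$ runs over the clusters. The merge therefore costs nothing in the constant row, and at most $\|\mathbf x\|_1^2/n_*$ in each other row. By (11), its total cost is at most $4KJ\lambda_K(\mathbf L)/n_*$.

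The merged partition has a projection $\mathbf P''$ of rank $K-1$, so its distortion is $K-\operatorname{tr}(\mathbf P''\mathbf Q)\ge1$. Hence some row, restricted to some cluster and centered there, gives a vector $\mathbf y$ with $\|\mathbf y\|_2^2\ge1/K^2$. After a sign change if necessary, its positive entries $y_1\ge y_2\ge\cdots$ satisfy $\sum_jy_j^2\ge1/(2K^2)$. Since $\sum_{j\le N}1/j\le1+\log N$, there is a $j$ with

$$jy_j^2\ge\frac1{2K^2(1+\log N)}.$$

Make the first $j$ of these entries a new cluster. They form a proper subset of the old one, because $\mathbf y$ sums to zero. The contribution of this row drops by at least $(y_1+\dots+y_j)^2/j\ge jy_j^2$, and no other row's contribution increases.

We again have a $K$-clustering. By optimality, the gain from the split is at most the cost of the merge. With (10), this gives, with probability tending to one and for every optimal clustering,

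$$n_*\le8K^3J\lambda_K(\mathbf L)(1+\log N)\le32K^3N^{1-\nu/4}(1+\log N)^2.\tag{12}$$

One cluster therefore contains $N-o(N)$ samples. It follows that $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})=1-\max_kn_k/N+o(1)$, which tends to $1-w_{\max}$ in probability.

*Step 4: the consequences of (4).* For every $k$ we have $c_k\le s_{kk}+S_o$, and so $s_{kk}\ge h>4\theta>4\sqrt{t_{kk}}$. Take a component $k$ of largest variance. By (3),

$$\Big(1+\frac{16\nu^2}{1+8\nu}\Big)^{F/2}=1+\frac{t_{kk}}{s_{kk}^2}<\frac{17}{16}.$$

If $\nu\ge1/4$, the left side would be at least $\sqrt{4/3}>17/16$. Hence $\nu<1/4$.

Finally, by (7), the right side of (5) is a constant strictly below $w_{\min}\le1-w_{\max}$. So the probability of (5) tends to zero. ∎

### 4.6. Discussion about a Special Case

For equal variances, the range (6) has nearly the right order. Fix $\phi$, $\xi$, $\epsilon$, the weights and the means. Let the common variance tend to zero, with (4) in force. Then $\gamma$ stays bounded below, and Theorem 2 applies whenever $\log N\le c_0/\nu$, for some constant $c_0>0$.

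For the converse, translate the data so that the largest first coordinate of a mean is zero. The tail estimates of Step 1 are then uniform in the variance, and $\mathbb E[J]$ is uniformly bounded for $\nu\le1/8$. Thus (12) holds uniformly. Its right side is $o(N)$ when $\nu\to0$ and $\log N\ge9\nu^{-1}\log(1/\nu)$, so (5) fails there with probability tending to one. In this setting, the exponent in (6) is optimal up to a factor $O(\log(1/\nu))$.

## 5. EXTENSIONS

The failure in Theorem 3 is caused by the degree matrix. Without it, the original claim is true for every sample size. Related guarantees for the similarity matrix appear in [5, 6].

**Theorem 7** *Assume (4), and let the rows of $\hat{\mathbf V}$ be orthonormal eigenvectors for the $K$ largest eigenvalues of $\mathbf A$. For every $N>K$, (5) holds with probability at least $1-\xi-2Ke^{-N\epsilon^2/2}$.*

**Proof** We may assume $N\epsilon\ge2$, since otherwise the stated probability is negative. Condition on labels satisfying (8) with $\epsilon/2$ in place of $\epsilon$. This excludes probability at most $2Ke^{-N\epsilon^2/2}$. The classes are again nonempty, and $Ng_k-1\ge N\gamma$. By Markov's inequality, $\|\mathbf R\|_{\rm F}\le N\theta$ with probability at least $1-\xi$.

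Take $\mathbf M=\mathbf I-\mathbf A$ and

$$\bar{\mathbf M}=\mathbf M+\mathbf R=\mathrm{Diag}(s_{z_nz_n})-\bar{\mathbf A}=\bar{\mathbf L}-\mathrm{Diag}(Ng_{z_n}-s_{z_nz_n}).$$

By Lemma 5(i), $\bar{\mathbf M}$ preserves $\mathcal U$, and its eigenvalues there are at most $N(S_o-\gamma)\le-Nh$. It is positive semi-definite on $\mathcal U^\perp$, so $\lambda_{K+1}(\mathbf M)\ge-N\theta$. Lemma 6, the inequality $h>4\theta$ and (7) give

$$4\mathcal D(\hat{\mathbf V},\mathscr C)\le\frac{4\theta^2}{(h-\theta)^2}\le\frac{8\theta^2}{h^2}\le\tau(\Delta)<\frac12.$$

Lemma 1 completes the proof. ∎

We return to the Laplacian. In high dimensions all similarities may be small, and (6) can then be restrictive. The next range depends only on $\xi$ and the ratio $\gamma/\sqrt T$.

**Proposition 8** *Theorem 2(b) remains true if (6) is replaced by $N\le\frac{\sqrt\xi}{4}\exp\big(\gamma/(72\sqrt T)\big)$.*

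**Proof** Let $a$ be as in (3), with mean $s$. It suffices to show that

$$\mathbb P(a\le s-t)\le\exp\big(1-t/(9\sqrt T)\big)\qquad\text{for }t>0,$$

because the case $t=\gamma/4$ can replace (9) in the union bound. We may assume $9\sqrt T<t<s$, so that $q:=s/(9\sqrt T)>1$.

Put $\psi(x)=\log\mathbb E[a^x]$. By (3),

$$\psi''(x)=\frac{Fb^2}{2(1+bx)^2}+\frac{2b\phi\|\mathbf u_i-\mathbf u_j\|_2^2}{(1+bx)^3}.$$

This function is decreasing and $\psi(0)=0$, so $\psi''(2)\le\psi(2)-2\psi(1)\le T/s^2=1/(81q^2)$. The first term of $\psi''(2)$ then gives $b/(1+2b)\le1/(6q)$. Hence

$$1-bq\ge1+2b-3bq\ge(1+2b)/2,$$

and $\psi''\le8\psi''(2)\le1/q^2$ on $[-q,1]$. Taylor's formula at $0$ yields

$$\log\mathbb E[(s/a)^q]=\psi(-q)+q\psi(1)\le\frac{q^2+q}{2q^2}\le1.$$

By Markov's inequality, $\mathbb P(a\le s-t)\le e(1-t/s)^q\le\exp\big(1-t/(9\sqrt T)\big)$. ∎
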